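\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Invariant projections by a dimension count]{Invariant projections of sums that are free over a commutative algebra: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be bounded selfadjoint elements of a tracial von Neumann algebra, free over a
commutative subalgebra. Belinschi described the invariant projections of $X+Y$ through boundary
limits of the subordination functions. We derive his theorem from the subordination relations,
the scalar Schwarz--Pick inequality and a dimension count. The case of equality, which concerns
the projection onto a whole eigenspace, is obtained as soon as the conditional expectation of
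that projection is injective. One limit in the original statement may fail to exist, and the
assertions about it are proved for every limit point.
\end{abstract}
\maketitle

\section{Introduction}

Subordination \cite{V2000,BMS} is the main analytic means of studying a sum of operators that are
free with amalgamation in the sense of Voiculescu \cite{V1995}. Amalgamation over a commutative
algebra is of interest in random matrix theory, where it arises in the large-dimension limit of
independent permutation-invariant matrices \cite{ACDGM}. With this application in mind, Belinschi
\cite{Bel} asked what an eigenvalue of such a sum reveals about the summands. The purpose of this
note is to give a short proof of his answer.

To be specific, let $X,Y$ be selfadjoint elements of a tracial von Neumann algebra $\mathcal A$,
free over an Abelian von Neumann subalgebra $\mathcal L$ with respect to the trace-preserving
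conditional expectation $E$. Let $p\neq0$ be the projection onto an eigenspace of $X+Y$. When
$\mathcal L=\mathbb C$, Bercovici and Voiculescu \cite[Theorem 7.4]{BV} showed that $X$ and $Y$
have eigenprojections whose traces add up to $1+\tau(p)$. In \cite[Theorem 3.3]{Bel}, the place of
these eigenprojections is taken by the kernels of two operators, obtained by translating and
rescaling $X$ and $Y$ by boundary limits of the subordination functions. The trace identity becomes
an inequality in $\mathcal L$, with equality when $E[p]$ is invertible.

The proof in \cite{Bel} relies on an operator-valued Nevanlinna representation, and on the
noncommutative Schwarz--Pick and Julia--Carath\'eodory theorems of \cite{LMS}. Belinschi, Bercovici
and Liu \cite[Theorems 3.2 and 3.5]{BBL} later gave a more streamlined argument which allows
noncommutative $\mathcal L$. It assumes that $E[p]$ is invertible, and it too rests on the
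noncommutative Julia--Carath\'eodory theorem, which supplies a first-order expansion of the
subordination functions at the eigenvalue.

We need none of these tools, for two reasons. First, the scalar Schwarz--Pick inequality,
integrated along a vertical segment, yields all the required boundary limits at once
(Lemma \ref{limits}). Second, the case of equality requires no expansion at the boundary. Kernels
can only grow in a limit, which gives the inequality. Two subspaces must intersect in at least the
expected dimension, which gives the opposite inequality between the traces. This argument works
whenever $E[p]$ is injective, so the result (Theorem \ref{main}) is slightly stronger than the
original. Two points in the original wording have to be made precise: equality requires $p$ to be
the whole eigenprojection, and one limit has to be read as a limit point. Remark \ref{reading}
shows that both are unavoidable.

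Several ingredients are borrowed. The rescaled operators, the identities \eqref{one} and
\eqref{two}, and the idea of controlling the real part of a subordination function by an estimate
of Schwarz--Pick type come from \cite{Bel}. The dimension count is the elementary converse direction
of the Bercovici--Voiculescu theorem. In \cite[Remark 3.4 and Theorem 3.5]{BBL} it serves to identify
$p$ after the trace identity has been proved analytically, whereas here it proves that identity.
Dimension counts are also matched with upper bounds for atoms in \cite{ACSY}, for scalar-valued
freeness, and in \cite[Theorem 2.2]{MD}. The latter passes from invertible to injective $E[p]$ for
the intersection of two projections, by approximation and an appeal to \cite{BBL}.

\section{Analytic preliminaries}

Throughout, $\mathcal A$ is a von Neumann algebra with a normal faithful tracial state $\tau$,
acting on $L^2(\mathcal A,\tau)$, and $E$ is the trace-preserving conditional expectation onto a
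unital von Neumann subalgebra $\mathcal L$. In this section $\mathcal L$ need not be Abelian. We write
$T>0$ if $T$ is positive and invertible, and $\ker T\in\mathcal A$ for the projection onto the kernel
of $T\in\mathcal A$. On bounded sets, $E$ and multiplication are continuous in the strong operator
(so) topology. The left and right supports of an element of $\mathcal A$ have the same trace, and
any two projections $e,f\in\mathcal A$ satisfy
\begin{equation}\label{dim}
\tau(e)+\tau(f)=\tau(e\vee f)+\tau(e\wedge f)\le1+\tau(e\wedge f);
\end{equation}
see \cite[Chapter V]{Tak}.

Let $X_1=X$ and $X_2=Y$ be selfadjoint elements of $\mathcal A$, free with respect to $E$, and set
$G(z)=E[(z-X-Y)^{-1}]$ for $z$ in the upper half-plane $\mathbb C^+$. Freeness enters only through
the subordination theorem \cite{V2000,BMS}, which we use at scalar points. The subordination
functions $\omega_1,\omega_2\colon\mathbb C^+\to\mathcal L$ are analytic, satisfy
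$\Im\omega_j(z)\ge\Im z$, and
\begin{gather}
G(z)=E\left[(\omega_j(z)-X_j)^{-1}\right],\qquad j=1,2,\label{sub}\\
\omega_1(z)+\omega_2(z)=z+G(z)^{-1}.\label{sum}
\end{gather}

Kernels will be detected by resolvents. For $T=T^*\in\mathcal A$ and $y>0$, put
$$
h_y(T)=\Re\left[iy(iy-T)^{-1}\right]=y^2(y^2+T^2)^{-1}.
$$
By the spectral theorem, $iy(iy-T)^{-1}$ and its adjoint so-converge to $\ker T$ as $y\searrow0$,
and $h_y(T)$ decreases to $\ker T$. For fixed $y$, the resolvent identity shows that
$T\mapsto h_y(T)$ is so-continuous.

The following lemma is all that we need to know about boundary behaviour.

\begin{lemma}\label{limits}
Let $f\colon\mathbb C^+\to\mathcal L$ be analytic with $\Im f(z)\ge\Im z$, and let $a\in\mathbb R$.
Write $f(a+iy)=u(y)+iv(y)$ with $u(y),v(y)$ selfadjoint, and set
$$
\beta(y)=y\,v(y)^{-1},\qquad\alpha(y)=\beta(y)^{1/2}u(y)\beta(y)^{1/2}.
$$
These two families are bounded for $0<y\le1$ and have {\rm so} limits $\beta$ and $\alpha$ as
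$y\searrow0$. Moreover, $\alpha$ vanishes on the kernel of $\beta$.
\end{lemma}

\begin{proof}
An analytic self-map $\varphi$ of $\mathbb C^+$ obeys the Schwarz--Pick inequality
$|\varphi'(z)|\le\Im\varphi(z)/\Im z$. Taking $\varphi(z)=\langle f(z)\xi,\xi\rangle$ for all vectors
$\xi\ne0$, we find
$$
v'(y)\le v(y)/y,\qquad\pm u'(y)\le v(y)/y.
$$
The first inequality says that $v(y)/y=\beta(y)^{-1}\ge1$ increases as $y\searrow0$. Hence
$\beta(y)\le1$ decreases to an so limit $\beta\ge0$, and $\beta(y)^{1/2}\to\beta^{1/2}$. Integrating
the second inequality over $[y,t]$ and using this monotonicity gives
$\pm(u(y)-u(t))\le t\beta(y)^{-1}$, that is,
$$
\left\|\alpha(y)-\beta(y)^{1/2}u(t)\beta(y)^{1/2}\right\|\le t,\qquad0<y\le t.
$$
For fixed $t$, the subtracted term is bounded and so-convergent as $y\searrow0$. Since $t$ is
arbitrary, $\alpha(y)$ is bounded and so-Cauchy. Its limit satisfies
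$\|\alpha-\beta^{1/2}u(t)\beta^{1/2}\|\le t$ for all $t>0$, which implies the last assertion.
\end{proof}

\section{Invariant projections of the sum}

From now on $\mathcal L$ is Abelian. Fix $a\in\mathbb R$ and let $p=\ker(X+Y-a)$. Applying
Lemma \ref{limits} to $\omega_j$, we obtain the so limits
$$
\beta_j=\lim_{y\searrow0}\beta_j(y)=\lim_{y\searrow0}\frac{y}{\Im\omega_j(a+iy)},\qquad
\alpha_j=\lim_{y\searrow0}\alpha_j(y)=\lim_{y\searrow0}\frac{y\,\Re\omega_j(a+iy)}{\Im\omega_j(a+iy)},
$$
which are denoted by $\varpi_j^\Im(a)$ and $\varpi_j^\Re(a)$ in \cite{Bel}. Put
$$
S_j(y)=\beta_j(y)^{1/2}X_j\beta_j(y)^{1/2}-\alpha_j(y),\qquad
S_j=\beta_j^{1/2}X_j\beta_j^{1/2}-\alpha_j,\qquad k_j=\ker S_j.
$$
By the lemma, $S_j(y)\to S_j$ in the so topology and $k_j\ge\ker\beta_j$. Finally, set
$$
g(y)=iyG(a+iy),\qquad
\Xi(y)=\frac{(\Re g(y))^2}{|g(y)|^2}=\frac{(\Im G(a+iy))^2}{(\Re G(a+iy))^2+(\Im G(a+iy))^2}.
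$$
Both $g(y)$ and $g(y)^*$ are contractions that so-converge to $E[p]$. Since $0\le\Xi(y)\le1$, the
family $\Xi(y)$ has weak operator limit points as $y\searrow0$.

The subordination relations give two identities. By the definition of $S_j(y)$,
$$
\beta_j(y)^{1/2}\left(\omega_j(a+iy)-X_j\right)\beta_j(y)^{1/2}=iy-S_j(y).
$$
Inverting this and using \eqref{sub}, we get
\begin{equation}\label{one}
\Re g(y)=\beta_j(y)^{1/2}E\left[h_y(S_j(y))\right]\beta_j(y)^{1/2}
=\beta_j(y)E\left[h_y(S_j(y))\right].
\end{equation}
The imaginary part of \eqref{sum} reads $\beta_1(y)^{-1}+\beta_2(y)^{-1}=1+\Re(g(y)^{-1})$.
Multiplying by $\Re g(y)$ and using \eqref{one}, we get
\begin{equation}\label{two}
E\left[h_y(S_1(y))\right]+E\left[h_y(S_2(y))\right]=\Re g(y)+\Xi(y).
\end{equation}

We can now state and prove Belinschi's theorem.

\begin{theorem}\label{main}
Let $X,Y\in\mathcal A$ be selfadjoint and free over the Abelian von Neumann subalgebra $\mathcal L$.
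Let $a\in\mathbb R$ be such that $p=\ker(X+Y-a)\neq0$. With the notation above:
\begin{enumerate}
\item $k_1\ominus\ker\beta_1\neq0$;
\item $k_2\ominus\ker\beta_2\neq0$;
\item every weak operator limit point $\Xi$ of $\Xi(y)$ as $y\searrow0$ satisfies
$$
E[k_1]+E[k_2]\ge E[p]+\Xi,\qquad\frac{4E[p]}{4E[p]+1}\le1-\ker E[p]\le\Xi\le1.
$$
If $\ker E[p]=0$, and in particular if $E[p]>0$, then $\Xi(y)\to1$ in the {\rm so} topology and
$E[k_1]+E[k_2]=E[p]+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $y\le\varepsilon$ we have $h_y(S_j(y))\le h_\varepsilon(S_j(y))$. Insert this in \eqref{one} and
\eqref{two}. Let first $y\searrow0$, along a net on which $\Xi(y)\to\Xi$, and then
$\varepsilon\searrow0$. Since $h_\varepsilon(S_j(y))\to h_\varepsilon(S_j)$ and
$h_\varepsilon(S_j)\searrow k_j$, the result is
\begin{equation}\label{ineq}
E[p]\le\beta_jE[k_j],\qquad E[p]+\Xi\le E[k_1]+E[k_2].
\end{equation}
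If $k_j$ were equal to $\ker\beta_j\in\mathcal L$, the first inequality would give
$E[p]\le\beta_jk_j=0$, contrary to $p\ne0$. This proves (1) and (2).

Next, $(1-\Xi(y))|g(y)|^2=(\Im g(y))^2\to0$ and $|g(y)|^2\to E[p]^2$, so that
$(1-\Xi(y))E[p]^2\to0$ in the so topology. Thus $\Xi(y)\to1$ strongly on the closure of the range of
$E[p]$, and $1-\ker E[p]\le\Xi\le1$. The remaining bound holds because $4t/(4t+1)$ vanishes at $t=0$
and is at most $1$ for $t>0$.

It remains to prove the equality when $\ker E[p]=0$. In this case $\Xi=1$. By \eqref{ineq} and the
faithfulness of $\tau$, it is enough to show that $\tau(k_1)+\tau(k_2)\le1+\tau(p)$.

Multiply \eqref{sum}, at $z=a+iy$, by $\beta_1(y)\beta_2(y)g(y)$ and let $y\searrow0$. Since
$\beta_j(y)\omega_j(a+iy)=\alpha_j(y)+iy$, we obtain
$(\beta_2\alpha_1+\beta_1\alpha_2-a\beta_1\beta_2)E[p]=0$. As $E[p]$ has dense range, the first factor
is zero. Therefore
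\begin{equation}\label{split}
\beta_1\beta_2(X+Y-a)=\beta_2(\beta_1X-\alpha_1)+\beta_1(\beta_2Y-\alpha_2).
\end{equation}
By \eqref{ineq}, $\beta_j\ge E[p]$ is injective. Hence the range projection $e_j$ of
$\beta_j^{1/2}k_j$ has the same trace as $k_j$. Also
$(\beta_jX_j-\alpha_j)\beta_j^{1/2}k_j=\beta_j^{1/2}S_jk_j=0$, so $(\beta_jX_j-\alpha_j)e_j=0$.
Now \eqref{split} and the injectivity of $\beta_1\beta_2$ show that $e_1\wedge e_2\le p$. By
\eqref{dim},
\begin{equation}\label{count}
\tau(k_1)+\tau(k_2)=\tau(e_1)+\tau(e_2)\le1+\tau(e_1\wedge e_2)\le1+\tau(p).
\end{equation}
This completes the proof.
\end{proof}

\begin{remark}\label{reading}
In \cite{Bel}, the theorem is worded for any nonzero projection $p'$ with $(X+Y)p'=ap'$. Such a
projection satisfies $p'\le p$, so (1), (2) and all the inequalities in (3) hold with $p'$ in place
of $p$, and $E[p']>0$ forces $\Xi=1$. The equality cannot hold for $p'\neq p$, since it would
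contradict the inequality for $p$.

Also, $\Xi$ is written in \cite{Bel} as a limit, although the proof there passes to a subsequence.
Theorem \ref{main} covers the limit whenever it exists, but it need not exist. Let
$t_n=2^{-n^2}$ and $\mu=\sum_{n\ge1}2^{-n}\delta_{t_n}$. Take
$\mathcal L=\mathbb C\oplus\mathbb C\subset\mathcal A=\mathbb C\oplus L^\infty(\mu)$, with $\tau$ the
average of the two natural states. Let $X=0\oplus t$, $Y=0$ and $a=0$, so that $p=1\oplus0$. The
second coordinate of $g(y)$ is $\gamma(y)=\sum_k2^{-k}iy/(iy-t_k)$. Separating the terms with $k>n$,
$k=n$ and $k<n$ shows that, for fixed $\lambda>0$,
$$
\lim_{n\to\infty}2^n\gamma(\lambda t_n)=1+\frac{i\lambda}{i\lambda-1}.
$$
The second coordinate of $\Xi(\lambda t_n)$ thus tends to $9/10$ for $\lambda=1$ and to $81/85$ for
$\lambda=2$.
\end{remark}

\begin{remark}
The same two steps recover the trace identity of \cite[Theorem 3.5(vii)]{BBL}, in which $\mathcal L$
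may be noncommutative but $E[p]>0$. Define $\beta_j(y)$ and $\alpha_j(y)$ as in Lemma \ref{limits}.
The first equality in \eqref{one} does not use commutativity, and in the limit it gives
$E[p]\le\beta_j^{1/2}E[k_j]\beta_j^{1/2}$. Thus $\beta_j>0$, and $\omega_j(a+iy)$ so-converges to
$w_j=\beta_j^{-1/2}\alpha_j\beta_j^{-1/2}$. Since $\Re g(y)\ge E[p]$, the inverses $g(y)^{-1}$ are
bounded and so-converge to $E[p]^{-1}$. Then \eqref{sum} yields $w_1+w_2=a$ and
$\beta_1^{-1}+\beta_2^{-1}=1+E[p]^{-1}$, whence
$$
\tau(k_1)+\tau(k_2)\ge\tau\left((\beta_1^{-1}+\beta_2^{-1})E[p]\right)=1+\tau(p).
$$
Since $S_j=\beta_j^{1/2}(X_j-w_j)\beta_j^{1/2}$, the projections $e_j=\ker(X_j-w_j)$ satisfy
$\tau(e_j)=\tau(k_j)$, and clearly $e_1\wedge e_2\le p$. So \eqref{count} holds, with equality
throughout. We conclude that $p=e_1\wedge e_2$ and $\tau(e_1)+\tau(e_2)=1+\tau(p)$.
\end{remark}

\end{document}
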